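# Almost Sure Consistency under Weak Error Structure When Curves and Design Points Increase Freely

Claude

*Autonomous unpublished manuscript*

We consider kernel and nearest neighbor estimates of a regression function at an interior point, based on $m$ curves with bounded errors observed at the points $i/n$. We ask when they converge almost surely as $m$ and $n$ tend to infinity with no relation between them. For $\alpha$-mixing curves with summable coefficients, a mean square Hölder exponent larger than $1/4$ suffices. At exponent $1/4$ no estimate works for all errors, whatever positive bound is imposed on the mixing coefficients. For independent curves the exact requirement is some positive Hölder exponent. If the errors are also strictly stationary along the curve and the bandwidth decreases slowly, the critical mean square modulus for these weights is $t^{c/\log\log(1/t)}$.

## 1. INTRODUCTION

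When a response is recorded on many units, or over many years, the data form a sample of curves

$$Y^{(j)}(t)=g(t)+e^{(j)}(t),\qquad E(e^{(j)}(t))=0 .$$

Each curve is measured at $n$ points, and $g(x)$ is estimated by a local average $g_{n,m}(x)$ of the first $m$ curves.

Hart and Wehrly [6] studied independent curves with a stationary correlation. Fraiman and Pérez Iribarren [4] allowed $\alpha$-mixing curves and imposed almost nothing on the correlation within a curve. Rates of convergence have since been obtained by Li and Hsing [8], Cai and Yuan [3], and Berger, Hermann, and Holzmann [1], among others.

A distinctive feature of [4] is that its consistency results do not tie the two sample sizes together. Theorem 3.4(i) there states that $\lim_{n,m}g_{n,m}(x)=g(x)$ a.s. for bounded, geometrically mixing errors. The proof bounds a deviation probability for each $n$ separately. It therefore gives convergence along any sequence $n(m)\to\infty$ fixed in advance, and the later almost sure results known to us are also of this kind.

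The unrestricted double limit says more, since it allows the grid to be chosen after the curves have been seen. It holds for continuous paths (Remark 3.1). But path continuity is not listed among the hypotheses of that theorem, and we will see that without it the double limit can fail.

How weak, then, may the error structure be? We measure it by a modulus $\omega$ such that $\|e(t)-e(t')\|_2\le C\omega(|t-t'|)$. For bounded errors, the design $i/n$, and weights of kernel or nearest neighbor type, the answers are as follows.

1. For $\alpha$-mixing curves with summable coefficients, $\omega(t)=t^H$ suffices if $H>1/4$. If $H\le1/4$, no estimate, linear or not, works for all such errors. This remains so under any prescribed positive bound on the coefficients.

2. For independent curves, and for strictly stationary absolutely regular sequences of curves, every $H>0$ suffices. If $\omega$ is not $O(t^H)$ for any $H>0$, no estimate works for all such errors.

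3. Let the curves be independent and the errors strictly stationary in $t$. If the bandwidth satisfies $\log(1/h_n)=o(\log n/\log\log n)$, then $g_{n,m}(x)$ works for all errors with modulus $\omega$ exactly when $\omega(t)=O(t^{c/\log\log(1/t)})$ for some $c>0$. If $h_n\le n^{-b}$ for some $b>0$, then at almost every $x$ the criterion is again that of item 2.

The closest earlier work concerns Riemann sums of a single periodic function. Marcinkiewicz and Salem [9] proved their almost everywhere convergence under an $L^2$ Hölder condition by counting divisors, an idea that we reuse. Rudin [12] showed that boundedness is not enough, and Karagulyan [7] proved divergence results for general discrete averages. In our terms these papers treat one stationary curve.

Nobel and Dembo [11] showed that uniform laws of large numbers pass from independent to absolutely regular sequences, and Nobel [10] that they need not pass to ergodic ones. Our examples show that they need not pass to $\alpha$-mixing ones, at any positive rate.

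Section 2 sets out the assumptions. Section 3, in three parts, proves the sufficient conditions. Section 4 gives the examples which show that they are sharp. The Appendix checks the assumption on the weights.

## 2. THE ESTIMATES AND THE UNRESTRICTED LIMIT

Let $g$ be continuous on $[0,1]$ and fix $x\in(0,1)$. The estimate of [4] is

$$g_{n,m}(x)=m^{-1}\sum_{j=1}^m\sum_{i=1}^n w_{ni}Y^{(j)}(i/n).$$

The following assumptions are in force throughout.

**H1.** Each $e^{(j)}$ has the law of a measurable zero mean process $e$ that is bounded by a constant. We take this constant to be 1.

**H2.** The weights are nonnegative and $\sum_iw_{ni}=1$. There are a constant $B$ and bandwidths $h_n\to0$ with $nh_n\ge1$ such that, for all large $n$,

$$w_{ni}\le B/(nh_n),\qquad w_{ni}=0\ \text{ if }\ |i/n-x|>h_n .$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ which vanishes exactly at 0. It satisfies

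$$\omega(\delta)\min(1,t/\delta)\le\omega(t).\tag{2.1}$$

The errors *have modulus* $\omega$ if $\|e(t)-e(t')\|_2\le C\omega(|t-t'|)$ for some $C$. They *have exponent* $H\in(0,1]$ if this holds with $\omega(t)=\min(1,t^H)$. The constant $C$ may change from line to line.

An *estimate* is any array $T_{n,m}$ of measurable functions of $\{Y^{(j)}(i/n):i\le n,\ j\le m\}$. We call it *freely consistent* on a class of errors if, for all errors in the class and all continuous $g$,

$$P\Big(\lim_{\min(n,m)\to\infty}T_{n,m}=g(x)\Big)=1 .$$

Put $V_n=\sum_iw_{ni}e(i/n)$. A superscript $(j)$ on a functional of $e$ denotes its value at $e^{(j)}$. The bias of $g_{n,m}(x)$ depends only on $n$ and tends to zero. So its free consistency means that $m^{-1}\sum_{j\le m}V_n^{(j)}\to0$ a.s. as $\min(n,m)\to\infty$.

We will use three groups of known facts.

**F1** (Nobel and Dembo [11]). If a countable, uniformly bounded class of functions satisfies the uniform strong law for an i.i.d. sequence, then it does so for every strictly stationary absolutely regular sequence with the same marginal law.

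**F2** (see Bradley [2]). The usual dependence coefficients of two $\sigma$-fields satisfy $4\alpha\le\rho\le2\phi^{1/2}$. If the $\sigma$-fields $\mathcal A_p\vee\mathcal B_p$ are independent, then $\rho(\bigvee_p\mathcal A_p,\bigvee_p\mathcal B_p)=\sup_p\rho(\mathcal A_p,\mathcal B_p)$ (the Csáki–Fischer theorem).

**F3** (see Hardy and Wright [5]). The sum of $1/p$ over the primes diverges. The interval $[2^k,2^{k+1})$ contains at least $c2^k/k$ primes. The logarithm of the product of the first $s$ primes is asymptotic to $s\log s$. For $r\ge3$, a positive integer below $2^{r+1}$ has at most $\exp(C_1r/\log r)$ divisors.

## 3. ASYMPTOTIC RESULTS

### A. Strongly Mixing Curves

**Lemma 3.1.** *Let $R_n$ be functionals of $e$ with $|R_n|\le2$. Then $m^{-1}\sum_{j\le m}R_n^{(j)}\to0$ a.s. as $\min(n,m)\to\infty$ in each of the following cases:*

*(i) The curves are $\alpha$-mixing with summable coefficients, and $R_n\to0$ a.s.*

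*(ii) The curves are independent, and for each $\varepsilon>0$ there is $s>0$ with $\sum_nP(|R_n|>\varepsilon)^s<\infty$.*

**Proof.** (i) The average of a bounded functional over $m$ curves has variance $O(1/m)$. It therefore converges a.s. along the squares, and by boundedness along all $m$. Apply this to $D_N=\sup_{n\ge N}|R_n|$. The double upper limit of $m^{-1}\sum_j|R_n^{(j)}|$ is then at most $E(D_N)$, which tends to zero.

(ii) Put $p_n=P(|R_n|>\varepsilon)$. The probability that $|R_n^{(j)}|>\varepsilon$ for at least $\varepsilon m$ indices $j\le m$ is at most $2^mp_n^{\varepsilon m}$. This is at most $2^{-m}p_n^s$ once $m\ge2s/\varepsilon$ and $p_n^{\varepsilon/2}\le1/4$. These bounds are summable over pairs $(n,m)$. By the Borel–Cantelli lemma, a.s. the average is at most $3\varepsilon$ in absolute value for all large $\min(n,m)$. ∎

Let $\pi_l(t)=2^{-l}\lfloor2^lt\rfloor$, and define $k=k(n)$ by $2^k\le n<2^{k+1}$.

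**Lemma 3.2.** *Let the errors have exponent $H$, let $\gamma\in\{1,2\}$, and put $A_n=\sum_iw_{ni}\,e(\pi_{\gamma k}(i/n))$. Then $E((V_n-A_n)^2)\le Cn^{-2\gamma H}$. If $2H>1-1/\gamma$, then $A_n\to e(x)$ a.s.*

**Proof.** The first assertion follows from Jensen's inequality. For the second, define for $0\le a\le l$

$$G_{l,a}=\{u\in2^{-l}\mathbb Z\cap[0,1]:|u-x|\le2^{1-a}\},$$

$$Q_l=\sum_{a=0}^{l-1}2^{a-l}\sum_{u\in G_{l,a}}\big(e(u)-e(\pi_{l-1}(u))\big)^2 .$$

The set $G_{l,a}$ has at most $5\cdot2^{l-a}$ points, so $E(Q_l)\le Cl2^{-2Hl}$.

Given a large $n$, choose $a$ with $2^{-a-1}<h_n\le2^{-a}$. Then $a\le k$, and $a\to\infty$ with $n$. If $w_{ni}>0$ and $l\ge a$, then $\pi_l(i/n)\in G_{l,a}$. At most $1+n2^{-l}$ indices $i$ share a value of $\pi_l(i/n)$. Hence, for $a<l\le\gamma k$,

$$\sum_iw_{ni}\big(e(\pi_l(i/n))-e(\pi_{l-1}(i/n))\big)^2\le\frac{B(1+n2^{-l})}{nh_n}\,2^{l-a}Q_l\le4B\,2^{l(1-1/\gamma)}Q_l ,$$

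where we used $n\ge2^{l/\gamma}$. Telescoping in $l$ and applying Jensen's inequality gives

$$|A_n-e(x)|\le\max_{u\in G_{a,a}}|e(u)-e(x)|+\sum_{l>a}\big(4B\,2^{l(1-1/\gamma)}Q_l\big)^{1/2}.$$

The first term has expectation $O(2^{-aH})$, so it tends to zero a.s. The second is the tail of a series with finite expectation. ∎

**Theorem 3.1.** *If $H>1/4$, then $g_{n,m}(x)$ is freely consistent on the errors which have exponent $H$ and are $\alpha$-mixing with summable coefficients.*

**Proof.** Take $\gamma=2$ in Lemma 3.2. Since $\sum n^{-4H}<\infty$, we get $V_n\to e(x)$ a.s. Apply Lemma 3.1(i) to $V_n-e(x)$, and apply the strong law from its proof to $e(x)$. ∎

**Remark 3.1.** Under the same mixing condition, Lemma 3.1(i) also settles two other cases.

(a) If the paths are a.s. continuous at $x$, then $V_n\to e(x)$ a.s., and no modulus is needed.

(b) Suppose that $g$ is $C^1$ and that the paths have a nonrandom Lipschitz constant. The derivative estimate $Dg_{n,m}(x)$ of [4] applies the weights $w_{ni}$ to difference quotients. For one curve its random part is $\int e'\,d\nu_n$, where $\nu_n$ is a probability with density at most $B/h_n$, carried by $[x-2h_n,x+2h_n]$. By Fubini's theorem, almost every $x$ is a.s. a Lebesgue point of $e'$, and $E(e'(x))=0$ there by bounded convergence. At each such $x$, $Dg_{n,m}(x)\to g'(x)$ a.s. as $\min(n,m)\to\infty$.

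### B. Independent and Absolutely Regular Curves

**Theorem 3.2.** *For every $H>0$, $g_{n,m}(x)$ is freely consistent on the errors which have exponent $H$ and form a strictly stationary absolutely regular sequence in $j$.*

**Proof.** Suppose first that the curves are independent, and take $\gamma=1$ in Lemma 3.2. Lemma 3.1(i) applies to $A_n-e(x)$. Lemma 3.1(ii) applies to $V_n-A_n$, because $P(|V_n-A_n|>\varepsilon)\le C\varepsilon^{-2}n^{-2H}$. Together with the strong law for $e(x)$, this proves free consistency.

The strong law also holds for each fixed $n$. Hence $\sup_n|m^{-1}\sum_{j\le m}V_n^{(j)}|\to0$ a.s. By F1 this carries over to absolutely regular sequences. ∎

### C. Errors Which Are Stationary along the Curve

Suppose now that $e$ is the restriction of a strictly stationary process on $\mathbb R$. The relevant condition is

$$\omega(t)=O\big(t^{c/\log\log(1/t)}\big)\quad\text{as }t\to0,\ \text{ for some }c>0.\tag{3.1}$$

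**Theorem 3.3.** *Assume (3.1) and $\log(1/h_n)=o(\log n/\log\log n)$. Then $g_{n,m}(x)$ is freely consistent on the errors which have modulus $\omega$, are strictly stationary in $t$, and form a strictly stationary absolutely regular sequence in $j$.*

**Proof.** By F1, as before, we may take the curves to be independent. With $k=k(n)$, put

$$e_k(t)=2^k\int_t^{t+2^{-k}}e(u)\,du,\qquad f_k=|e-e_k|,\qquad \tilde A_n=\sum_iw_{ni}e_k(i/n).$$

Then $\tilde A_n$ is the integral of $e$ against a probability with density at most $3B/h_n$, carried by $[x-3h_n,x+3h_n]$. Moreover,

$$\sum_aE\Big(2^a\int_{|u-x|\le2^{-a}}|e(u)-e(x)|\,du\Big)\le C\sum_a\omega(2^{-a})<\infty .$$

So $\tilde A_n\to e(x)$ a.s., and Lemma 3.1(i) applies to $\tilde A_n-e(x)$.

Let $M_n=n^{-1}\sum_{i\le n}f_k(i/n)$ and $I_k=\int_0^1f_k$. By H2,

$$|V_n-\tilde A_n|\le\min(2,BI_k/h_n)+\min(2,B|M_n-I_k|/h_n).$$

Since $E(I_k)\le C\omega(2^{-k})$, the hypotheses give $\sum_kE(I_k)\max_{k(n)=k}h_n^{-1}<\infty$. The first term thus tends to zero a.s., and Lemma 3.1(i) applies to it. For the second we use Lemma 3.1(ii). It suffices to find an integer $s$ with

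$$\sum_n(v_n/h_n^2)^s<\infty,\qquad v_n=E((M_n-I_k)^2).\tag{3.2}$$

Write $\chi(y)=\exp(2\pi\sqrt{-1}\,y)$ and $E(f_k(t)f_k(0))=\int\chi(\lambda t)\,\mu_k(d\lambda)$. The measure $\mu_k$ has mass at most 4. Uniformly in $k$ we have $\int(1-\cos2\pi\lambda t)\,d\mu_k\le C\omega(t)^2$. Averaging over $0\le t\le1/y$ gives

$$\mu_k(|\lambda|\ge y)\le C\omega(1/y)^2.\tag{3.3}$$

Next, $v_n=\int|\Phi_n-\Phi|^2d\mu_k$, where

$$\Phi_n(\lambda)=\frac{\chi(\lambda)-1}{n(1-\chi(-\lambda/n))},\qquad\Phi(\lambda)=\frac{\chi(\lambda)-1}{2\pi\sqrt{-1}\,\lambda}.$$

For $|\lambda|\le n/2$ we have $|\Phi_n-\Phi|\le C/n$. For $|\lambda|>n/2$ we have $|\Phi|\le1/n$ and $|\Phi_n|\le C/(1+|\lambda-u|)$, where $u\ne0$ is a multiple of $n$ nearest to $\lambda$. Therefore $v_n\le Cn^{-2}+C\beta_n$, with

$$\beta_n=\sum_{u\in n\mathbb Z\setminus\{0\}}b_{k,u},\qquad b_{k,u}=\int(1+|\lambda-u|)^{-2}\mu_k(d\lambda).$$

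By (3.3) and (3.1), there is $c_1>0$ such that, for $r\ge3$ and all $k$,

$$\sum_{u\in\mathbb Z,\ |u|\ge2^r}b_{k,u}\le C\omega(2^{-r})^2+C2^{-r}\le C\exp(-c_1r/\log r).$$

Expand $\beta_n^s$ as a sum over $(u_1,\dots,u_s)$, and sum over the $n$ with $k(n)=k$. A given $s$-tuple occurs only when $n$ divides $\min_l|u_l|$. Group the tuples by the integer $r\ge k$ for which $2^r\le\min_l|u_l|<2^{r+1}$. By F3,

$$\sum_{k(n)=k}\beta_n^s\le C^s\sum_{r\ge k}\exp\big((C_1-sc_1)\,r/\log r\big).$$

If $sc_1\ge C_1+3$, this is $O(\exp(-2k/\log k))$. Since $h_n^{-2s}\le\exp(k/\log k)$ for large $n$, (3.2) follows. ∎

## 4. EXAMPLES SHOWING THAT THE CONDITIONS ARE SHARP

### A. Arbitrary Estimates

We construct errors that imitate a noiseless straight line on infinitely many grids.

For $k\ge2$ let $\mathcal P_k$ be the set of primes in $[2^k,2^{k+1})$, and let $\delta_k=4^{-k-2}$. For $p\in\mathcal P_k$ put

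$$\tau_p(t)=\big(1-\delta_k^{-1}\operatorname{dist}(t,\{1/p,\dots,(p-1)/p\})\big)_+ .$$

For distinct $p,p'\in\mathcal P_k$, the fractions involved differ by at least $1/(pp')>4\delta_k$. So the functions $\tau_p$, $p\in\mathcal P_k$, have disjoint supports.

Let $(\xi_p^{(j)})_j$ be strictly stationary sequences of zeros and ones, independent for different $p$. Suppose that $P(\xi_p^{(j)}=1)\le q_k$ for $p\in\mathcal P_k$, where $\sum q_k\le1/2$. Define

$$Z^{(j)}(t)=\sup_p\xi_p^{(j)}\tau_p(t),\quad z(t)=E(Z^{(j)}(t)),\quad e^{(j)}(t)=(1-t)\,\frac{Z^{(j)}(t)-z(t)}{1-z(t)}.\tag{4.1}$$

**Lemma 4.1.** *The errors (4.1) satisfy H1 and*

$$E\big((e(t)-e(t'))^2\big)\le C|t-t'|^2+C\sum_kq_k\min(1,|t-t'|/\delta_k)^2.\tag{4.2}$$

*Suppose also that*

$$\sum_pP(\xi_p^{(1)}=\dots=\xi_p^{(m)}=1)=\infty\quad\text{for every }m.\tag{4.3}$$

*Then no estimate is freely consistent on a class containing both these errors and the zero errors.*

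**Proof.** Disjointness of the supports gives $z\le\sum q_k\le1/2$, and hence H1. We also have

$$E((Z(t)-Z(t'))^2)\le\sum_pP(\xi_p=1)\,(\tau_p(t)-\tau_p(t'))^2,$$

and at most two primes of each $\mathcal P_k$ contribute. Since $|z(t)-z(t')|\le\|Z(t)-Z(t')\|_2$, this yields (4.2).

Suppose that $T_{n,m}$ is freely consistent. Let $t_{n,m}$ be its value on the data $Y^{(j)}(i/n)=1-i/n$. Taking $g(t)=1-t$ with zero errors shows that $t_{n,m}\to1-x$ as $\min(n,m)\to\infty$.

Now take $g=0$ with the errors (4.1). If $\xi_p^{(j)}=1$, then $e^{(j)}(i/p)=1-i/p$ for all $i\le p$. By (4.3) and the second Borel–Cantelli lemma, a.s. for every $m$ there are infinitely many $p$ with $T_{p,m}=t_{p,m}$. So $T_{n,m}$ does not tend to 0, a contradiction. ∎

**Theorem 4.1.** *Let $a_1,a_2,\dots$ be any positive numbers. No estimate is freely consistent on the errors which have exponent $1/4$ and form a strictly stationary sequence in $j$ with $\alpha(r)\le a_r$ for all $r\ge1$.*

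**Proof.** We may assume that $1\ge a_1\ge a_2\ge\cdots$. Let $L$ be a positive integer random variable with

$$P(L>l\mid L\ge l)=2^{-l}a_l^2 .$$

Then $E(L)\le2$, and $P(L\ge m)>0$ for every $m$.

Fix $p\in\mathcal P_k$. For $v\in\mathbb Z$ take copies $L_v$ of $L$ and Bernoulli variables $W_v$ with mean $2^{-k-1}$, all independent. Put

$$\xi_p^{(j)}=\max\{W_v:v\le j<v+L_v\}.$$

Do this independently for each $p$. Since $P(\xi_p^{(j)}=1)\le2^{-k-1}E(L)$, we can take $q_k=2^{-k}$. Splitting the sum in (4.2) where $4^k\approx1/|t-t'|$ bounds it by $C|t-t'|^{1/2}$. So the errors have exponent $1/4$. The event $\{W_1=1,L_1\ge m\}$ has probability at least $P(L\ge m)/(2p)$, and F3 gives (4.3).

It remains to bound the mixing coefficients. For fixed $p$, the variables $\xi_p^{(j)}$, $j\le0$, are measurable with respect to

$$\mathcal F=\sigma\big(W_v,\ \min(L_v,1-v):v\le0\big).$$

Given $\mathcal F$, the probability that $L_v>r-v$ for some $v\le0$ is at most $\sum_{l\ge r}2^{-l}a_l^2\le a_r^2$. Outside this event, $(\xi_p^{(j)})_{j\ge r}$ equals the sequence built from the indices $v\ge1$ alone, which is independent of $\mathcal F$. Each sequence $\xi_p$ therefore has $\phi(r)\le2a_r^2$.

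By F2, the joint sequence over all $p$ has $\rho(r)\le2\sqrt2\,a_r$, and hence $\alpha(r)\le a_r$. (This use of independent $\rho$-mixing components is a standard device; see [2].) Lemma 4.1 completes the proof. ∎

For the marginal law in this example, the class $\{V_n\}$ obeys the uniform strong law under independent sampling, by the proof of Theorem 3.2. It does not obey it along the mixing sequence. This is the failure of F1 announced in the Introduction.

**Theorem 4.2.** *Suppose that $\omega(t)$ is not $O(t^H)$ for any $H>0$. Then no estimate is freely consistent on the independent errors with modulus $\omega$.*

**Proof.** For each $c>0$ we have $\omega(\delta_k)\ge\delta_k^c$ for infinitely many $k$; otherwise monotonicity would give $\omega(t)=O(t^c)$. Using $c=1/(8\nu)$, we can choose $2\le k_1<k_2<\cdots$ with

$$q_{k_\nu}:=2^{-k_\nu/\nu}\le2^{-\nu-1}\omega(\delta_{k_\nu})^2 .$$

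Put $q_k=0$ for all other $k$. Let all the $\xi_p^{(j)}$ be independent, with mean $q_k$ for $p\in\mathcal P_k$. By (4.2) and (2.1), the errors have modulus $\omega$. By F3, the series in (4.3) is at least $c\sum_\nu k_\nu^{-1}2^{k_\nu(1-m/\nu)}=\infty$. Lemma 4.1 applies. ∎

### B. Errors Which Are Stationary along the Curve

Let $\mathcal S(\omega)$ be the class of independent errors which are strictly stationary in $t$ and have modulus $\omega$.

**Lemma 4.2.** *Suppose that for every $m$ and $\eta>0$ there are a number $\Lambda$ and a strictly stationary process $Z$ with values in $[0,1]$ such that:*

*(a) the paths are $\Lambda$-Lipschitz, and $P(Z(0)\ne0)\le\eta\,\omega(1/\Lambda)^2$;*

*(b) for $m$ independent copies of $Z$, with probability at least $1-\eta$, some $n\ge m$ satisfies $\sum_iw_{ni}Z^{(j)}(i/n)\ge3/4$ for all $j\le m$.*

*Then $g_{n,m}(x)$ is not freely consistent on $\mathcal S(\omega)$.*

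**Proof.** Take independent processes $Z_m$ corresponding to $m$ and $\eta=4^{-m}$. By (a) and (2.1),

$$\|Z_m(t)-Z_m(t')\|_2\le\sqrt2\;2^{-m}\omega(|t-t'|).$$

So $Z_*=\sup_mZ_m$ has modulus $\omega$, and its mean is at most $\sum4^{-m}=1/3$. Take $g=0$ and $e=Z_*-E(Z_*(0))$. By (b) and the Borel–Cantelli lemma, a.s. for every large $m$ there is $n\ge m$ with $g_{n,m}(x)\ge3/4-1/3$. ∎

**Theorem 4.3.** *The estimate $g_{n,m}(x)$ is not freely consistent on $\mathcal S(\omega)$ in either of the following cases:*

*(i) Condition (3.1) fails, and $nh_n\to\infty$.*

*(ii) The modulus is not $O(t^H)$ for any $H>0$, $h_n\le n^{-b}$ for some $b>0$ and all large $n$, and $\inf_{r\ge1}r^2\operatorname{dist}(rx,\mathbb Z)>0$. The last condition holds for almost every $x$.*

**Proof.** In both cases we fix $m$ and verify the hypotheses of Lemma 4.2.

(i) Put $\gamma=3^{-m}/5$. Let $p_1,\dots,p_s$ be the first $s$ primes and $\Pi$ their product. Let $U_l$ be uniform on $[0,1]$ and $N_l$ uniform on $\{1,\dots,p_l\}$, all independent. Define

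$$X(t)=s^{-1}\sum_{l=1}^s\cos2\pi\big(U_l+N_l\,\Pi\,t/p_l\big),\qquad Z(t)=\min\big(1,(X(t)/\gamma-1)_+\big).$$

The process $Z$ is strictly stationary and $(2\pi\Pi/\gamma)$-Lipschitz. Hoeffding's inequality gives $P(Z(0)\ne0)\le\exp(-\gamma^2s/2)$.

Since (3.1) fails, there are arbitrarily large $\Lambda$ with

$$\omega(1/\Lambda)\ge\exp\Big(-\frac{\gamma^2\log\Lambda}{8\log\log\Lambda}\Big).$$

For such a $\Lambda$, take the largest $s$ with $2\pi\Pi/\gamma\le\Lambda$. By F3, $s\sim\log\Lambda/\log\log\Lambda$. So (a) holds when $\Lambda$ is large.

For (b), take $m$ independent copies and put

$$J=\{l\le s:\cos2\pi U_l^{(j)}\ge1/2\text{ for all }j\le m\},\qquad n=\prod_{l\notin J}p_l .$$

As $s\to\infty$, we have $|J|/s\to3^{-m}$ and $n\to\infty$ in probability. Given the $U$'s, draw an index $I$ with probabilities $w_{ni}$, independently of the $N$'s. The terms of $X^{(j)}(I/n)$ are of three kinds.

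- If $l\in J$, then $\Pi/(p_ln)$ is an integer, so the cosine is at least $1/2$.

- If $l\notin J$ and $p_l$ does not divide $I$, then $N_l^{(j)}I\,\Pi/n$ is uniform modulo $p_l$. Given the $U$'s and $I$, these cosines are independent with mean zero. Their contribution to $X^{(j)}(I/n)$ has conditional variance at most $1/s$.

- The remaining $l$ are such that $p_l$ divides $I$. By H2, their expected proportion given the $U$'s is at most
$$s^{-1}\sum_{l\le s}\frac{B}{nh_n}\Big(\frac{2nh_n}{p_l}+1\Big)=\frac{2B}{s}\sum_{l\le s}\frac1{p_l}+\frac{B}{nh_n},$$
which tends to zero in probability.

Thus $X^{(j)}(I/n)\ge3^{-m}/2-o_P(1)$. Since $3^{-m}/2>2\gamma$, we get $P(Z^{(j)}(I/n)=1)\to1$. Hence $\sum_iw_{ni}Z^{(j)}(i/n)\to1$ in probability for each $j\le m$, which gives (b).

(ii) Fix an integer $d\ge5/b$. For a large integer $R$ put

$$Q=R^d,\qquad M=R^3,\qquad q=R^{-1/(8m)}.$$

Place independent Bernoulli variables of mean $q$ at the $M$ multiples of $1/M$ in $\mathbb R/\mathbb Z$. Let $F$ be their piecewise linear interpolation, and let $Z(t)=F(U+Qt)$ with $U$ uniform and independent of $F$.

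The process $Z$ is strictly stationary and $R^{d+3}$-Lipschitz, and $P(Z(0)\ne0)\le2q$. Since $\omega$ is not $O(t^H)$ for any $H>0$, the ratio $q/\omega(R^{-d-3})^2$ tends to zero along some sequence of values of $R$. This gives (a).

Let $n=Q+r$ with $1\le r\le R$. Then $Qi/n=i-ri/n$. If $w_{ni}>0$, this number lies, modulo 1, within $Rh_n\le R^{-4}<1/M$ of $-rx$. So $\sum_iw_{ni}Z(i/n)=1$ whenever $F$ equals 1 at all nodes at distance less than $2/M$ from $U-rx$. There are at most four such nodes.

By the condition on $x$, for large $R$ these sets of nodes are disjoint for different $r$. Given $U^{(1)},\dots,U^{(m)}$, we thus have $R$ independent trials, each of which succeeds for all $m$ copies with probability at least $q^{4m}=R^{-1/2}$. The probability of at least one success tends to 1, which gives (b). ∎

**Remark 4.1.** The bandwidth condition of Theorem 3.3 implies $nh_n\to\infty$. Under it, (3.1) is therefore necessary and sufficient for the free consistency of $g_{n,m}(x)$ on $\mathcal S(\omega)$. Unlike Theorems 4.1 and 4.2, Theorem 4.3 concerns only weights satisfying H2. We have not determined the exact condition for intermediate bandwidths, nor for errors that are stationary in $t$ but only $\alpha$-mixing in $j$.

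## APPENDIX

We check H2 for the usual weights, with $n$ large.

(a) *Uniform nearest neighbor weights.* Give weight $1/k_n$ to each of the $k_n$ design points closest to $x$, where $k_n\ge1$ and $k_n/n\to0$. These points lie within $k_n/n$ of $x$. So H2 holds with $h_n=k_n/n$ and $B=1$.

(b) *Kernel weights.* Suppose that $c_1I_{[-a,a]}\le K\le c_2I_{[-1,1]}$ with $c_1>0$ and $0<a\le1$. Let $w_{ni}$ be proportional to $K((i/n-x)/h_n)$, where $h_n\to0$ and $anh_n\ge1$. At least $anh_n$ design points lie within $ah_n$ of $x$. So H2 holds with $B=c_2/(ac_1)$.
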